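# Nonblocking Semi-Oblivious Routing: Few Paths Suffice Without Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse semi-oblivious routing installs a few candidate paths between every two vertices and picks among them once the whole demand is known. Zuzic ⓡ Haeupler ⓡ Roeyskoe proved that $O(\log n/\log\log n)$ candidates per pair give polylogarithmically competitive congestion. We ask whether a few paths remain useful when unit requests arrive and depart adversarially, and each must keep the path it receives on arrival.

We show that they do. Every undirected graph with polynomially many edges has $O((\log n/\log\log n)^2)$ candidates per pair on which a deterministic polynomial-time rule keeps the congestion within a $\mathrm{poly}\log n$ factor of the peak offline optimum, forever. With $2^{O((\log\log n)^2)}$ candidates, the paths themselves can be computed deterministically in polynomial time. Both statements assume at most one active request per pair. In the first, $\mathrm{cut}(s,t)$ additional paths remove this assumption.

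On hypercubes and constant-degree expanders we determine the trade-off, using a rule that need not be efficient. Up to polylogarithmic factors, $\alpha\le\log n$ paths give competitive ratio $n^{\Theta(1/\alpha)}$, both online and offline. The lower bound extends the Borodin–Hopcroft theorem from one path to several.

## 1 Introduction

Semi-oblivious routing [HKL07] separates the slow task of installing paths from the fast task of choosing among them. Zuzic ⓡ Haeupler ⓡ Roeyskoe [ZHR23] showed that very few paths need to be installed. Their choice among the paths, however, is a function of the entire demand. When the demand changes, traffic that is already flowing may have to move. We consider the task in which it cannot.

> *A few paths are installed between every two vertices of an undirected graph. Requests then arrive and depart in an order chosen by an adversary who sees everything. Each arriving request must be placed on one of its installed paths, where it stays until it departs. The goal is to keep the maximum edge congestion small at all times.*

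Without departures, the exponential-weights rule [AAF+97] solves this task on any path system, losing a factor $O(\log n)$ against the best routing on that system. With departures, the same loss is attainable if each request may be moved $O(\log n)$ times [AAPW01]. If nothing may move, there are systems of allowed choices on which every rule loses a polynomial factor [ABK94]. An offline guarantee therefore does not settle the question.

### 1.1 Our Results and Consequences

We prove that every undirected graph with polynomially many edges has a polylogarithmically sparse path system on which requests never have to move. The competitive ratio is polylogarithmic, although with a larger exponent than in the offline result. As in [ZHR23], sparsity that is independent of cut sizes requires at most one active request per pair.

**Consequence: Sampling Still Works.** The paths are independent samples from one particular oblivious routing. With high probability, a single sample works for request sequences of every length, including sequences chosen after seeing the sample. For every fixed $\varepsilon>0$, a constant number of samples gives ratio $n^\varepsilon$.

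**Consequence: No Randomness at All.** The sparse path systems of [ZHR23, HPR+24] are found by random sampling. At the price of $2^{O((\log\log n)^2)}$ paths per pair, we construct one in deterministic polynomial time and retain a polylogarithmic ratio. We know of no earlier deterministic construction with these guarantees, even offline.

**Consequence: The Threshold on Hypercubes.** On hypercubes and constant-degree expanders, $\Theta(\log n/\log\log n)$ paths are necessary and sufficient for a polylogarithmic ratio. Forbidding rerouting does not change this threshold. The lower bound of [ZHR23] uses a specially built graph and does not cover these networks.

**Technical Challenges.** In an unbounded sequence, any event of small positive probability can eventually occur. We therefore need an invariant that survives arbitrary departures. When each choice is a single resource, the known solution is to reserve capacity for requests that are about to run out of choices. A path, however, crosses cuts of very different sizes. Congestion in a large cut can endanger many requests that all start behind one small cut, and we cannot reserve whole paths for all of them. We instead reserve in each cut separately, leaving so many choices open that the cuts can always agree.

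**Paper organization.** Section 2 states the results, and Sections 3 and 4 cover earlier work and notation. Section 5 treats general graphs, and Section 6 removes the randomness. Section 7 treats hypercubes and expanders, and Section 8 proves the lower bound. One embedding argument is deferred to Appendix A.

## 2 Technical Discussion

### 2.1 Overview of Concepts

A *path system* $\mathcal P$ has a nonempty set $P(s,t)$ of simple $(s,t)$-paths for each ordered pair $s\ne t$. It is *$\alpha$-sparse* if every set has size at most $\alpha$. An *oblivious routing* $R$ has a distribution $R(s,t)$ over such paths for each pair. An *$\alpha$-sample* of $R$ draws $\alpha$ paths independently from each distribution.

A *request sequence* consists of arrivals of pairs $(s,t)$ and departures of active requests. Let $d_\tau(s,t)$ count the active $(s,t)$-requests after step $\tau$. In a *$\{0,1\}$-sequence*, these counts never exceed one.

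**Definition 2.1 (Online Routing).** An *online routing on $\mathcal P$* is a deterministic rule that assigns each arriving request a path from its set in $\mathcal P$, using only the past. The assignment never changes. The rule is *$C$-competitive* on a class of sequences if, on each of them and after every step $\tau$, the congestion is at most
$$C\cdot\max_{\tau'\le\tau}\mathrm{opt}_{\mathbb Z}(d_{\tau'}).$$
Here $\mathrm{opt}_{\mathbb Z}$ is the optimal integral congestion over all paths of the graph.

**Online vs. Offline.** The benchmark may reroute at every step. Inserting the requests of a demand one at a time shows that an online guarantee implies the same offline guarantee in the sense of [ZHR23].

**Well-Connected Graphs.** Call $G$ *$\rho$-routable* if its maximum degree is at most $\rho$ and it has paths $\pi(u,v)$, one per ordered pair, such that each path has at most $\rho$ edges and each edge lies on at most $\rho n$ paths. Bit-fixing shows that the hypercube is $(\log n)$-routable. Constant-degree expanders are $O(\log n)$-routable, by rounding the short uniform flows of [LR99].

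### 2.2 Formal Overview of Results

**General Graphs.**

**Theorem 2.2.** *Let $G$ be an $n$-vertex undirected graph with polynomially many edges, and let $1\le a\le\log n/\log\log n$ be an integer. There are an oblivious routing $R$ and a number $\alpha=O(a^2)$ such that, with high probability, an $\alpha$-sample of $R$ supports an online routing that is $n^{O(1/a)}$-competitive on $\{0,1\}$-sequences. With at most $\alpha+\mathrm{cut}(s,t)$ samples per pair, the same holds on all sequences. The construction and the rule run in polynomial time.*

The largest choice of $a$ gives $O((\log n/\log\log n)^2)$ paths and ratio $\mathrm{poly}\log n$.

**Theorem 2.3.** *For every such graph, a deterministic polynomial-time algorithm computes a $2^{O((\log\log n)^2)}$-sparse path system with a polynomial-time online routing that is $(\mathrm{poly}\log n)$-competitive on $\{0,1\}$-sequences.*

**Hypercubes and Expanders.** On well-connected graphs we remove the square from the sparsity. The next theorem makes no claim about running time.

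**Theorem 2.4.** *For every $\rho$-routable $n$-vertex graph and integer $a\ge1$, there is a $13a$-sparse path system with an online routing that is $O(a^4\rho^5n^{4/a})$-competitive on all sequences.*

**Theorem 2.5 (Impossibility).** *Let $G$ be any $n$-vertex graph of maximum degree $\Delta$, and let $\mathcal P$ be $\alpha$-sparse. There is a permutation demand for which every routing on $\mathcal P$, even an offline fractional one, has congestion*
$$\Omega\!\left(\frac{(n/\Delta)^{1/(\alpha+5)}}{\alpha\Delta}\right).$$

In a $\rho$-routable graph, routing through random intermediate vertices [VB81] shows that every permutation demand has $\mathrm{opt}_{\mathbb Z}=O(\rho+\log n)$. Also, every rule is $m$-competitive, which covers $\alpha<13$. The two theorems thus give the following.

**Corollary 2.6.** *On hypercubes and constant-degree expanders, the best competitive ratio with $\alpha\le\log n$ paths per pair lies between $n^{1/(\alpha+5)}/\mathrm{poly}\log n$ and $n^{O(1/\alpha)}\,\mathrm{poly}\log n$, both online and offline.*

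We leave open whether the square is needed on general graphs, and whether Theorem 2.2 holds for samples from every competitive oblivious routing.

## 3 Related Work

**Semi-Oblivious Routing.** The model is due to Hajiaghayi, Kleinberg and Leighton [HKL07]. The closest work is [ZHR23], which obtains ratio $n^{O(1/\alpha)}\mathrm{poly}\log n$ offline. Haeupler, Patel, Roeyskoe, Stein and Zuzic [HPR+24] combine sampled paths with local scheduling to deliver a batch of packets. They do not treat persistent requests, and they leave open a deterministic construction of their routing tables. Theorem 2.3 concerns path selection for congestion only.

**Nonblocking Networks.** Feldman, Friedman and Pippenger [FFP88] showed that expansion permits online matching with departures. Polynomial-time versions appear in [ABC+96, BZ22, DN23]. Draganić and Nenadov [DN23] use theirs to maintain edge-disjoint paths in strong expanders, without restricting pairs to a few paths. Our Main Lemma is modeled on the buffer edges of [DN23] and the virtual matches of [BZ22]. The feature we add is that almost every choice stays available, so the final choice can be made elsewhere.

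**Deterministic Oblivious Routing.** With one path per pair, some permutation has congestion $\Omega(\sqrt n/\Delta)$ [BH85, KKT91]. Theorem 2.5 has a weaker exponent at $\alpha=1$, but applies to every $\alpha$.

**Other Tools.** Our wiring is a fat-tree [Lei85] placed on Räcke's decomposition [Räc02]. Section 6 uses repeated extraction [WZ99]. Extractors whose prefixes also extract were used in [Zim17]. Section 7 adapts the resolution-width argument of [BW01], in the game form of [AD08].

## 4 Formal Notation

**Graphs.** All graphs are connected and undirected, with $n$ vertices and $m$ edges, and $n$ is sufficiently large. Parallel edges represent capacities. We write $\mathrm{cap}(X)$ for the number of edges leaving $X\subseteq V$, and $\mathrm{cut}(s,t)$ for the minimum size of an $(s,t)$-cut.

**Demands.** A demand assigns a nonnegative amount to each pair. A *permutation demand* consists of unit requests with distinct sources and distinct targets.

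**Strings.** The first $j$ symbols of $w$ are denoted $w_{\le j}$. Logarithms have base two, and $[k]=\{1,\dots,k\}$.

**Running Time.** The time of an online step is measured in $n$ and the number of active requests.

## 5 Constructing Sparse Online Routings

### 5.1 Technical Overview

**Idea: Paths as Labels.** A hierarchical decomposition reduces congestion in $G$ to congestion on the boundaries of nested clusters. We give each cluster a set of wires, named by binary strings, in proportion to its boundary. One long string then specifies a path: at each cluster, the path takes the wire named by a prefix of that string.

**Idea: Early Reservations.** Few requests can cross a cluster at once, so few of its wires are heavily loaded. For random labels, few pairs then have many labels on heavy wires. As soon as a pair has many, we reserve space for it on almost all its remaining wires. We do this whether or not the pair is active. Reservations can trigger further reservations, and we must bound this cascade.

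**Idea: Offers Instead of Choices.** Each cluster offers every pair all but a few of its labels. Only a few clusters along a route need to be consulted, so some label is offered by all of them. The square in Theorem 2.2 is the product of these two small numbers.

### 5.2 Structure of the Proof

We use the following decomposition. Its tree nodes, called *clusters*, are vertex sets. The root is $V$, the leaves are singletons, and the children of a cluster partition it.

**Theorem 5.1 ([Räc02, HHR03]).** *One can compute in deterministic polynomial time a cluster tree of height $O(\log n)$ with the following property. If the total demand separated by each cluster $X$ is at most $\mathrm{cap}(X)$, then the demand can be routed fractionally in $G$ with congestion $Q=\mathrm{poly}\log n$.*

We may assume that the tree is binary, of height $h=O(\log n)$. Indeed, by Kraft's inequality, the children $X_i$ of $X$ can be placed at depths at most $\lceil\log(|X|/|X_i|)\rceil$ in a binary tree. These logarithms telescope along each branch, and adding clusters preserves the property.

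Fix a power of two $b\ge2$, and put
$$L=\lfloor\log m\rfloor,\qquad D=\lfloor\log_b m\rfloor+1.$$
For a non-root cluster $X$, let $j(X)$ be the largest multiple of $\log b$ with $2^{j(X)}\le\mathrm{cap}(X)$. Thus $\mathrm{cap}(X)<b\,2^{j(X)}$, and $j$ takes at most $D$ values.

A *wire* is a pair $(X,u)$ with $u\in\{0,1\}^{j(X)}$. For a *label* $w\in\{0,1\}^L$, the triple $(s,t,w)$ *uses* the wire $(X,w_{\le j(X)})$ of every cluster $X$ that separates $s$ from $t$.

**Lemma 5.2 (wiring lemma).** *One can compute in deterministic polynomial time simple $(s,t)$-paths $p(s,t,w)$ such that any multiset of triples using each wire at most $\Lambda$ times has congestion $O(hQ\Lambda)$ in $G$.*

The proof is in Appendix A. We attach labels to *keys*, which the reader may think of as vertex pairs. A *labeling* gives each key $\kappa$ labels $w(\kappa,i)$ for the *indices* $i\in[\alpha]$.

**Definition 5.3 (Spread Labeling).** Let $k>0$ and $\beta\ge1$. A labeling is *$(b,k,\beta)$-spread* if, for every $0\le j\le L$ and every $S\subseteq\{0,1\}^j$ with $|S|\le2^j/b$, at most $\beta2^j/\alpha$ keys have $k$ or more indices $i$ with $w(\kappa,i)_{\le j}\in S$.

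A *switch of order $j$* has $M=2^j$ *bins*, named by the strings in $\{0,1\}^j$. Index $i$ of key $\kappa$ *points to* bin $w(\kappa,i)_{\le j}$. Keys arrive and depart, with at most $M$ active at once and no key active twice at once. The switch offers each inactive key a set of indices. An arriving key takes an arbitrary offered index and occupies the corresponding bin until it departs.

**Lemma 5.4 (Main Lemma).** *For a $(b,k,\beta)$-spread labeling and any $j\le L$, there is a deterministic polynomial-time switch of order $j$ that always offers every inactive key more than $\alpha-2k$ indices. No bin is ever occupied by more than $6\beta b$ keys.*

**Lemma 5.5 (switch-to-graph reduction).** *Suppose the labeling is $(b,k,\beta)$-spread and $\alpha\ge4Dk$. Suppose each request arrives with a key, and at most $\mu$ active requests ever share a key. Then a polynomial-time rule assigns each $(s,t)$-request with key $\kappa$ one of the paths $p(s,t,w(\kappa,i))$, with congestion*
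$$O\big(h^2Q\beta b\,(\lambda b+\mu)\big),$$
*where $\lambda$ is the peak value of $\mathrm{opt}_{\mathbb Z}$ so far.*

**Proof of Theorem 2.2.** Let $R(s,t)$ be the distribution of $p(s,t,w)$ for uniform $w$. Let $b$ be the least power of two that is at least both $n^{1/a}$ and $(4e(\log m+1))^2$. Then $D=O(a)$ and $b\ge(4eD)^2$. Set $k=cD$ for a large integer constant $c$, and $\alpha=4Dk$.

For $\{0,1\}$-sequences, use one key per pair, so that $\mu=1$. For general sequences, give each pair $\lceil\mathrm{cut}(s,t)/\alpha\rceil$ keys, and give each arrival a least-used key of its pair. This uses at most $\alpha+\mathrm{cut}(s,t)$ paths. Since $d_\tau(s,t)\le\lambda\,\mathrm{cut}(s,t)$, we have $\mu\le\lambda\alpha$. In either case there are $N\le n^2m$ keys.

Choose all labels independently and uniformly. For fixed $j$ and $S$ as in Definition 5.3, a key has at least $k$ labels with prefix in $S$ with probability at most
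$$q=\binom{\alpha}{k}b^{-k}\le(4eD/b)^k\le b^{-k/2}\le m^{-c/2}.$$
Take a union bound over $j$, over $S$, and over sets of $2^j+1$ keys. The labeling fails to be $(b,k,\alpha)$-spread with probability at most
$$\sum_{j=0}^L(2Nq)^{2^j+1}.$$
This is below any prescribed inverse polynomial when $c$ is large.

Lemma 5.5 now gives ratio $O(h^2Q\alpha b(b+\alpha))$. This is $n^{O(1/a)}$, because $\log n\le n^{1/a}$. ∎

### 5.3 Proving the Main Lemma

Put $\theta=2\beta b$. We first show that a small set of keys can share the bins while keeping almost all their indices.

**Lemma 5.6.** *For every set $A$ of at most $\beta M/\alpha$ keys, one can find in polynomial time sets $J(\kappa)\subseteq[\alpha]$ of size greater than $\alpha-k$ such that at most $\theta$ pairs $(\kappa,i)$ with $\kappa\in A$ and $i\in J(\kappa)$ point to any bin.*

**Proof.** For nonempty $A'\subseteq A$, call a bin *crowded* if more than $\theta$ pairs of $A'\times[\alpha]$ point to it. We claim that some key of $A'$ has fewer than $k$ indices pointing to crowded bins.

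If $\alpha|A'|\le\beta$, no bin is crowded. Otherwise, choose $0\le j'<j$ with
$$\beta2^{j'}<\alpha|A'|\le2\beta2^{j'}.$$
Let $S$ consist of the $j'$-bit strings that are prefixes of more than $\theta$ labels of $A'$, counted with multiplicity. Then $|S|\le2^{j'}/b$, and every crowded bin has its prefix in $S$. By spreadness, at most $\beta2^{j'}/\alpha<|A'|$ keys have $k$ or more labels with prefix in $S$. This proves the claim.

Start with $A'=A$. Repeatedly give such a key its indices that point to uncrowded bins, and remove it from $A'$. When a bin is first given out, at most $\theta$ remaining pairs point to it. It therefore receives at most $\theta$ pairs in total. ∎

**Proof of Lemma 5.4.** The switch keeps a set of *reserved* keys. Each reserved key $\kappa$ has a set $I(\kappa)$ of more than $\alpha-2k$ indices, which includes its current index if it is active.

A pair $(\kappa,i)$ is a *claim* if $\kappa$ is active with index $i$, or if $\kappa$ is reserved and $i\in I(\kappa)$. A bin is *hot* if more than $\theta$ claims point to it. A key is *critical* if at least $k$ of its indices point to hot bins. Between operations we maintain three invariants:

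1. The reserved keys are exactly the critical keys.
2. There are at most $2\beta M$ claims, and hence at most $M/b$ hot bins.
3. At most $3\theta$ claims point to each bin.

They hold initially, when there are no claims. A reserved key is offered $I(\kappa)$. Any other key is offered its indices that point to bins that are not hot. Invariants 1 and 3 give the stated guarantees, so it remains to maintain the invariants.

When a reserved key arrives or departs, the claims do not change.

When an unreserved key departs, delete its claim. Then, as long as some reserved key is not critical, cancel its reservation, retaining its one occupied index if it is active. Claims only disappear, so no key becomes critical and all invariants are restored.

When an unreserved key arrives, we work in rounds. Round 0 adds its claim. Let $S_r$ be the set of hot bins just before round $r$. For $r\ge1$, let $A_r$ be the set of unreserved keys that are critical at that moment. If $A_r$ is empty, stop. Otherwise, apply Lemma 5.6 to $A_r$ and reserve each $\kappa\in A_r$ with
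$$I(\kappa)=\{i\in J(\kappa):w(\kappa,i)_{\le j}\notin S_{r-1}\}.$$
If $\kappa$ is active, also include its current index, which creates no new claim.

Every key that was critical before round $r-1$ is reserved by the end of that round. Thus a key of $A_r$ has fewer than $k$ indices pointing to $S_{r-1}$, and $|I(\kappa)|>\alpha-2k$. The process stops because every round after round 0 reserves a new key. Invariant 1 then holds.

For invariant 2, suppose there are at most $2\beta M$ claims before round $r\ge0$, so that $|S_r|\le M/b$. The hot set only grows during the operation. Hence all keys reserved before or during round $r$ have at least $k$ indices pointing to $S_r$. By spreadness, there are at most $\beta M/\alpha$ of them. This justifies the use of Lemma 5.6, and it leaves at most $M+\beta M\le2\beta M$ claims after the round.

For invariant 3, consider the last round $r$ in which a given bin gains a claim. If $r=0$, the bin was not hot and ends with at most $\theta+1$ claims. Otherwise, the bin is not in $S_{r-1}$, so it had at most $\theta$ claims before round $r-1$. It gains at most $\theta$ in each of rounds $r-1$ and $r$, and ends with at most $3\theta$. ∎

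### 5.4 Finishing the Reduction

**Proof of Lemma 5.5.** The *apex* of a request is the smallest cluster containing both endpoints. A cluster $X\subsetneq Y$ is a *bottleneck of $Y$* if $j(X)<j(X')$ for every cluster $X'$ with $X\subsetneq X'\subsetneq Y$. The bottlenecks of $Y$ containing a given vertex have distinct values of $j$, so there are at most $D$ of them.

For each $Y$ and each bottleneck $X$ of $Y$, keep a list of switches of order $j(X)$, created as needed. Suppose an $(s,t)$-request with key $\kappa$ and apex $Y$ arrives. For every bottleneck $X$ of $Y$ containing $s$ or $t$, select the first switch in its list that has fewer than $2^{j(X)}$ active keys and in which $\kappa$ is inactive.

At most $2D$ switches are selected, and each withholds fewer than $2k$ indices. Since $\alpha\ge4Dk$, some index $i$ is offered by all of them. Activate $\kappa$ with index $i$ in each, and use the path $p(s,t,w(\kappa,i))$. When the request departs, remove $\kappa$ from these switches.

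At most $\lambda\,\mathrm{cap}(X)<\lambda b\,2^{j(X)}$ active requests cross $X$. Fewer than $\lambda b$ switches of a list are therefore full, and only the first $\lambda b+\mu$ are ever used. By the Main Lemma, each wire of a bottleneck of $Y$ is used by at most $6\beta b(\lambda b+\mu)$ requests with apex $Y$.

Now consider any cluster $X\subsetneq Y$. Among the clusters $X^*$ with $X\subseteq X^*\subsetneq Y$ that minimize $j(X^*)$, take the highest. It is a bottleneck of $Y$. Every request with apex $Y$ that uses $(X,u)$ also uses $(X^*,u_{\le j(X^*)})$, so the same bound holds for $(X,u)$.

Sum over the at most $h$ possible apexes and apply Lemma 5.2. ∎

## 6 A Deterministic Construction

Randomness was used only to find a spread labeling. We now obtain one from strong extractors.

**Theorem 6.1 ([GUV09]).** *There is a constant $c_0$ such that, for all $\nu,\ell\ge1$ and $0<\varepsilon<1/2$, there is a polynomial-time function $E$ with a $\nu$-bit input, an $O(\log((\nu+\ell)/\varepsilon))$-bit seed and an $\ell$-bit output, with the following property. If $X$ is uniform on at least $2^{2\ell}\varepsilon^{-c_0}$ inputs and $Y$ is an independent uniform seed, then $(Y,E(X,Y))$ is within statistical distance $\varepsilon$ of uniform.*

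**Proof of Theorem 2.3.** Use one key per pair, encoded in $O(\log n)$ bits. Let $b$ be the least power of two with $b\ge8(\log m+1)$, so that $b\ge8D$.

Take lengths $\ell_1,\ell_2,\dots=1,1,2,2,4,4,\dots$, stopping after $q=O(\log L)$ terms, when their sum reaches $L$. They satisfy
$$\ell_1+\dots+\ell_{r-1}\ge2\ell_r-2.\tag{1}$$
Put $\varepsilon=1/(4qb)$, and let $E_r$ be the extractor with output length $\ell_r$. An index is a tuple of seeds $(y_1,\dots,y_q)$. Its total length is $\ell_0=O((\log\log n)^2)$, and $\alpha=2^{\ell_0}$. The corresponding label of $\kappa$ is the first $L$ bits of
$$y_1\cdots y_q\;E_1(\kappa,y_1)\cdots E_q(\kappa,y_q).$$

We show that this labeling is $(b,k,\beta)$-spread for $k=2\alpha/b$ and $\beta=4\varepsilon^{-c_0-1}$. Fix $j$ and $S$ as in Definition 5.3. If $j\le\ell_0$, every key has at most $\alpha/b<k$ labels with prefix in $S$.

Otherwise, put $g=j-\ell_0$. Suppose that more than $\beta2^j/\alpha=\beta2^g$ keys have at least $k$ such labels. Let $X$ be uniform on these keys, and choose the seeds uniformly. The $j$-bit prefix then lies in $S$ with probability at least $2/b$.

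This prefix contains all the seeds and $g$ output bits, with the last output possibly truncated. Reveal these outputs, each with its seed, from last to first. By (1), at most $g-2\ell_r+2$ output bits have been revealed before output $r$. Fix the seeds revealed so far. Except with probability $\varepsilon$, the revealed bits leave $X$ uniform on at least
$$\varepsilon\beta\,2^{2\ell_r-2}=2^{2\ell_r}\varepsilon^{-c_0}$$
keys. In that case, the next seed and output are conditionally $\varepsilon$-close to uniform.

The seeds of outputs outside the prefix are independent and uniform. Summing the errors, the prefix is $2q\varepsilon$-close to uniform. It therefore lies in $S$ with probability at most $1/b+2q\varepsilon<2/b$, a contradiction.

Finally, $4Dk\le\alpha$, and both $b$ and $\beta$ are polylogarithmic. Lemma 5.5 with $\mu=1$ completes the proof. ∎

## 7 Optimal Sparsity on Hypercubes and Expanders

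We prove Theorem 2.4. Independent samples let each of several switches discard many indices. Here we correlate the paths, so that a route reveals its target one digit at a time and each digit costs only six indices.

Put
$$H=\lceil n^{1/a}\rceil,\qquad\alpha=13a,\qquad B=(10\alpha H\rho)^3,\qquad\theta=2\alpha H\rho B.$$
Name the vertices by distinct strings in $[H]^a$.

**The Paths.** For each index $i\in[\alpha]$, vertex $s$ and string $x$ over $[H]$ of length at most $a$, choose a uniform *waypoint* $z_i(s,x)\in V$. Choose waypoints $z'_i(t,x)$ in the same way. All choices are independent, except that $z'_i(t,s)=z_i(s,t)$ for vertices $s,t$.

The *source half* of the $i$th $(s,t)$-route visits
$$s,\ z_i(s,\emptyset),\ z_i(s,t_{\le1}),\ \dots,\ z_i(s,t),$$
using the paths $\pi$ as legs. The *target half* is defined from $t$ with $z'_i$ and traversed backwards. Join the halves and erase loops. We analyze source halves, as target halves are symmetric.

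Let $F$ be the forest of pairs $(s,x)$ with $|x|<a$, ordered by extension of $x$. The depth of $(s,x)$ is $|x|$. For $p\in F$, the *fan* of $(p,i)$ is the union of the $H$ legs from $z_i(p)$ to the waypoints of the one-symbol extensions of $p$.

A fan has at most $H\rho$ edges, and contains a fixed edge with probability at most $H\rho/n$. Fans at depths of equal parity depend on disjoint sets of waypoints, so they are mutually independent.

**Lemma 7.1.** *With probability at least $0.99$, the following holds. For every ancestor-closed $T\subseteq F$ of size $1\le\nu\le2\alpha an$ and every set $S$ of at most $\nu/B$ edges, fewer than $6\nu$ pairs in $T\times[\alpha]$ have a fan that meets $S$.*

**Proof.** Fix $\nu$ and put $y=2\alpha an/\nu\ge1$. We can encode $T$ by marking which roots belong to it, and then which children of each member do. Hence there are at most
$$\binom{n+H\nu}{\nu}\le(2eHy)^\nu$$
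choices of $T$. Since $m\le\rho y\nu$ and $|S|\le\nu$, there are at most $(e\rho y)^\nu$ choices of $S$.

A given fan meets $S$ with probability at most $q=2\alpha aH\rho/(By)$. If $6\nu$ fans meet $S$, then $3\nu$ of them have depths of the same parity. This has probability at most $2\binom{\alpha\nu}{3\nu}q^{3\nu}\le2(\alpha q)^{3\nu}$. The failure probability for this $\nu$ is thus at most
$$2\big(2e^2H\rho y^2(\alpha q)^3\big)^\nu\le2\cdot10^{-6\nu}.$$
Sum over $\nu$. ∎

The $2\alpha n$ legs from vertices to their first waypoints have expected congestion at most $2\alpha\rho$ on each edge. By a Chernoff bound, their maximum congestion is $O(\alpha\rho+\log m)=O(\theta)$ with probability at least $0.99$. Fix waypoints for which this bound holds and Lemma 7.1 holds on both sides.

**Safe States.** A set $C\subseteq F\times[\alpha]$ is *valid* if each edge lies in the fans of at most $\theta$ of its members. Let $\mathrm{chain}(p,i)$ consist of the pairs $(p',i)$ in which $p'$ is $p$ or an ancestor of $p$. We say that $C$ *serves* $p$ if it contains $\mathrm{chain}(p,i)$ for at least
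$$\alpha-6(\mathrm{depth}(p)+1)$$
indices $i$. A set $\sigma\subseteq F\times[\alpha]$ *covers* $A\subseteq F$ if some valid $C\supseteq\sigma$ serves every node of $A$. It is *safe* if it covers every $A$ of size at most $n$. Safe sets are valid, and subsets of safe sets are safe.

**Lemma 7.2.** *The empty set is safe. Moreover, every safe $\sigma$ with $|\sigma|\le\alpha n$ covers every set of at most $\alpha n+1$ nodes.*

**Proof.** Let $\sigma$ be empty, or safe of size at most $\alpha n$. Suppose some set $A$ of at most $\alpha n+1$ nodes is not covered. Choose one minimizing $\sum_{p\in A}(\mathrm{depth}(p)+1)$.

Let $T$ be the ancestor closure of $A$, and let $\nu=|T|\le2\alpha an$. In the first case $A$ is nonempty, and in the second $|A|>n$. In both cases, $\nu\ge1$ and $|\sigma|\le\alpha\nu$.

Put $U=\sigma\cup(T\times[\alpha])$, and let $S$ be the set of edges that lie in more than $\theta$ fans of $U$. Then
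$$|S|\le2\alpha\nu H\rho/\theta=\nu/B.$$
Partition $T$ into downward paths, each ending at a leaf of $T$. By Lemma 7.1, one such path $\Pi$ has fewer than $6|\Pi|$ pairs in $\Pi\times[\alpha]$ whose fans meet $S$.

The bottom node $p$ of $\Pi$ belongs to $A$. Replace it in $A$ by the parent $p'$ of the top node of $\Pi$, or just delete it if that top node is a root. By minimality, a valid $C\supseteq\sigma$ serves the resulting set. We may assume $C\subseteq U$.

Take the indices whose chains serve $p'$, or all indices if there is no $p'$. Discard every index with a fan on $\Pi$ that meets $S$. At least $\alpha-6(\mathrm{depth}(p)+1)$ indices remain. For each of them, add $\Pi\times\{i\}$ to $C$.

The added fans contain only edges outside $S$, and such an edge lies in at most $\theta$ fans of all of $U$. The enlarged set is therefore valid and serves $A$, a contradiction. ∎

**Proof of Theorem 2.4.** First suppose that each source has at most one active request. An active $(s,t)$-request with index $i$ holds $\mathrm{chain}(p,i)$, where $p=(s,t_{\le a-1})$. Let $\sigma$ be the union of the held chains, so that $|\sigma|\le an$. We keep $\sigma$ safe. It is safe initially, and departures preserve safety.

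When a request with node $p$ arrives, offer the indices $i$ for which $\sigma\cup\mathrm{chain}(p,i)$ is safe. For each index $i$ that is not offered, choose a set $A_i$ of at most $n$ nodes that $\sigma\cup\mathrm{chain}(p,i)$ does not cover. By Lemma 7.2, some valid $C\supseteq\sigma$ serves $\{p\}\cup\bigcup_iA_i$.

This $C$ contains $\mathrm{chain}(p,i)$ for at least $\alpha-6a=7a$ indices. Each of them is offered, since otherwise $C$ would contradict the choice of $A_i$.

For arbitrary sequences, keep a list of copies of this procedure, and place each request in the first copy in which its source is idle. A source has at most $\lambda\rho$ active requests, where $\lambda$ is the peak optimum. Hence at most $\lambda\rho$ copies are used. Treat targets in the same way with a separate list.

Each side offers at least $7a$ of the $13a$ indices, so we can choose one offered by both. Each copy contributes congestion at most $\theta$ through its fans and $O(\theta)$ through first legs. The competitive ratio is $O(\rho\theta)=O(a^4\rho^5n^{4/a})$. ∎

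## 8 Lower Bound

We seek a small vertex set that meets all candidate paths of a large permutation demand. We start from a uniform fractional matching and handle one candidate per pair at a time. Each step concentrates the matching on pairs whose next candidate meets the set, while losing little total weight.

**Proof of Theorem 2.5.** Repeat paths so that every pair has exactly $\alpha$ candidates. Put
$$\gamma=\frac1{16\alpha},\qquad H=\left(\frac{\gamma^7n}{4\Delta}\right)^{1/(\alpha+5)}=\Omega\big((n/\Delta)^{1/(\alpha+5)}\big).$$
We prove the bound $H/(8\alpha\Delta)$. A single request already forces congestion $1/\alpha$, so assume $H\ge1$.

A *fractional matching* is a nonnegative matrix $x(s,t)$ with row and column sums at most one. Write $|x|$ for its total weight. Start with $x(s,t)=1/n$ for $s\ne t$, and with $S=\emptyset$. After step $i$, all entries will be at most $H^i/n$, and the first $i$ candidates of every pair of positive weight will meet $S$.

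In step $i$, consider only the $i$th candidate of each pair, weighted by $x$. Call it *short* if it has at most $H/\gamma$ vertices. Let $U$ be the set of vertices through which the short paths carry weight more than $H^2/\gamma$. Then $|U|\le n/H$.

Call $v$ *heavy for source $s$* if $v=s$ or the short paths from $s$ carry weight more than $\gamma^2/H$ through $v$. Define heaviness for targets symmetrically. A vertex outside $U$ is heavy for at most $2H^3/\gamma^3$ sources, and for at most that many targets.

Let $Z$ contain each vertex independently with probability $1/H$. Add $U\cup Z$ to $S$, and update each entry by the first applicable case.

1. *The path is not short.* Keep its weight if it meets $Z$, and otherwise set it to zero. It misses $Z$ with probability at most $e^{-1/\gamma}\le\gamma$, so the expected total loss is at most $\gamma n$.

2. *The path meets $U$.* Keep its weight.

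3. *The path has a vertex that is heavy for neither its source nor its target.* Fix one such vertex before sampling $Z$. Multiply the weight by $H$ if this vertex is in $Z$, and otherwise set it to zero. The expected weight is unchanged.

4. *None of the above.* Set the weight to zero.

To bound the loss in case 4, consider the first vertex after $s$ that is heavy for target $t$. Its predecessor is heavy for source $s$, and both lie outside $U$. There are at most $n\Delta$ ordered adjacent pairs of vertices. Thus case 4 applies to at most $4n\Delta H^6/\gamma^6$ pairs $(s,t)$, of total weight at most
$$4\Delta H^{\alpha+5}/\gamma^6=\gamma n.$$

Only case 3 can increase a row sum. In row $s$, let $y_v$ be the old weight of the case-3 pairs that fixed $v$. Then $y_v\le\gamma^2/H$ and $\sum_vy_v\le1$. The new case-3 weight of the row has its old value as mean, and variance at most
$$H\sum_vy_v^2\le\gamma^2.$$
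The expected excess of the row sum over one is therefore at most $\gamma$. The same holds for columns. Decrease entries to remove all excesses, at an expected total cost of at most $2\gamma n$.

Each step loses at most $4\gamma n$ weight and adds at most $2n/H$ vertices in expectation. After $\alpha$ steps,
$$\mathbb E|x|\ge n-1-n/4\ge n/2,\qquad\mathbb E|S|\le2\alpha n/H.$$
Some outcome thus has $|x|>H|S|/(8\alpha)$. By integrality of bipartite matchings, the support of $x$ contains a permutation demand with at least $|x|$ requests. Every candidate of these requests uses one of the at most $\Delta|S|$ edges incident to $S$. The congestion is at least $H/(8\alpha\Delta)$. ∎

## A Deferred Proof

**Proof of Lemma 5.2.** We build a virtual graph, route the triples in it, and embed it in $G$.

**The Virtual Graph.** Let $X$ be an internal cluster with children $X'$ and $X''$. Let $J$ be the largest of $j(X')$, $j(X'')$ and, unless $X$ is the root, $j(X)$. The *trie of $X$* is the complete binary tree on strings of length at most $J$. Since $\mathrm{cap}(X)\le\mathrm{cap}(X')+\mathrm{cap}(X'')$, it has at most $2(\mathrm{cap}(X')+\mathrm{cap}(X''))$ nodes.

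A *port of $X$* is a pair $(v,e)$, where $e$ leaves one of the two children and $v$ is its endpoint in that child. Assign the trie nodes to ports, at most two to each. A node assigned to $(v,e)$ *sits at* $v$.

Each wire $(X,u)$ becomes a virtual edge from node $u$ in the trie of the parent of $X$ to node $u$ in the trie of $X$. If $X=\{v\}$, its second endpoint is $v$ itself. Trie edges are also virtual edges. Every trie node has degree at most six.

**The Routes.** The triple $(s,t,w)$ traverses its wires in their order along the cluster tree. Two consecutive wires meet the same trie at two prefixes of $w$, and we join them along the branch of $w$.

Consider the trie edge from a string $x$ to one of its children. Every route through this edge uses a wire attached to that trie at a prefix of $x$. There are at most three such wires, one for each tree edge incident to the cluster. Every virtual edge therefore carries at most $3\Lambda$ routes.

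**The Embedding.** Fix a non-root cluster $Z$ and a virtual edge with exactly one endpoint sitting in $Z$. If that endpoint belongs to the trie or leaf of a cluster contained in $Z$, then the edge is a wire of $Z$. There are at most $\mathrm{cap}(Z)$ such wires.

Otherwise, the endpoint belongs to the trie of a proper ancestor of $Z$. Its port $(v,e)$ has $v\in Z$, and $e$ leaves a cluster containing $Z$, so $e$ leaves $Z$. Each ancestor thus has at most $2\,\mathrm{cap}(Z)$ trie nodes sitting in $Z$. Altogether, at most $(12h+1)\,\mathrm{cap}(Z)$ virtual edges cross $Z$.

View the virtual edges as unit demands between the vertices where their endpoints sit. By Theorem 5.1, they have fractional congestion at most $(12h+1)Q$. Deterministic rounding [Rag88] turns a fractional routing of unit demands with congestion $C$ into an integral one with congestion $O(C+\log m)$ in polynomial time. Since $h\ge\log n$, this gives one path per virtual edge with total congestion $O(hQ)$.

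Substitute these paths into each virtual route and erase loops to obtain $p(s,t,w)$. The resulting congestion is $O(hQ\Lambda)$. ∎
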